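\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\overline{\operatorname{Tr}}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf T}
\newcommand{\SW}{\mathrm{SWAP}}

\title{Optimal Tolerant Testing of Free-Fermion Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tolerant dissipation test decides whether the canonical dissipator of a
Lindbladian has normalized Frobenius norm at most $\eps_1$ or at least
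$\eps_2=\eps_1+\delta$. When each jump operator acts on a bounded number of
qubits, Bao, Cai and Shang solve this problem in optimal evolution time
$\Theta(\eps_2/\delta^2)$ by preparing copies of a jump state. We show that no
such size-independent bound holds for free fermions. For $n$ modes, jump
operators linear in the Majorana operators, an unknown Hamiltonian, and a
strength bound $\Lambda\ge2n^{3/2}\eps_2$, the optimal time is
$\Theta(\eps_2/\delta^2+\sqrt n/\delta)$ if $\eps_2/\eps_1\le\sqrt5/2$. It is
$\Theta(1/\eps_2)$ for every fixed larger ratio, and we also determine the
crossover. The lower bound comes from a simulation theorem: under a suitable
strong random Hamiltonian, any adaptive protocol is reproduced, up to small
error, by a measurement on a Poisson number of jump states whose mean is linear
in the evolution time. Spins behave differently. For collective jump operators
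of fixed Pauli degree $k$, the copy complexity of the jump-state functional
grows as $n^{k/2}$, yet time $O_k(\eps_2/\delta^2)$ still suffices for testing.
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum device is never free of dissipation, so a useful certificate must
accept a small amount of it and reject a larger amount. Such a certificate
should also work when the Hamiltonian of the device is unknown. Building on
the detection protocol of Cai~\cite{Cai}, Bao, Cai and Shang~\cite{BCS} gave a
test of this kind for Markovian dynamics. Its total evolution time depends only
on the two thresholds, and not on the number of qubits or the strength of the
Hamiltonian. The test prepares copies of the \emph{jump state}, a
normalized form of the Kossakowski matrix, and estimates a quadratic
functional of it.

Their analysis needs each jump operator to act on a bounded number of qubits.
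This fails when many sites share one reservoir. Two standard examples are the
collective decay of spins, $L=\sum_jc_j\sigma_j^-$, and the loss of particles
from an extended fermionic mode, $L=\sum_jc_ja_j$. In both examples the jump
operator is a sum of single-site terms, and the two jump states are identical
up to a known isometry. This raises two questions. Does the size-independent
bound extend to such noise? And can a protocol with coherent control and quantum
memory extract more from the dynamics than the jump states contain?

In this work, we answer both questions. For spins, the bound extends, although
jump states alone cannot achieve it. For fermions under a strong unknown
Hamiltonian, jump states contain essentially everything that a protocol can
extract, and the bound fails.

\subsection{Main results}

Let $\cL=-i[H,\cdot]+\cD$ be an unknown time-independent generator on $n$
qubits, with canonical dissipator $\cD$ and $\|\cL\|_\diamond\le\Lambda$. A
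tester calls the channels $e^{t\cL}$, $t\ge0$, adaptively and with ancillas,
and pays the sum of the durations. It must distinguish $\|\cD\|_F\le\eps_1$
from $\|\cD\|_F\ge\eps_2$ with probability at least $2/3$. This is the model
of~\cite{BCS}. Write
\[
 \delta=\eps_2-\eps_1>0,\qquad
 \delta_*=\max\Bigl\{0,\ \eps_2-\tfrac{\sqrt5}{2}\eps_1\Bigr\},
\]
and read $\eps_2/\delta_*^2$ as $+\infty$ when $\delta_*=0$. We call $\cD$ a
\emph{free-fermion dissipator} if its jump operators are linear combinations of
the $2n$ Majorana operators.

\begin{theorem}[Time-optimal testing for free fermions, informal version of
Theorems~\ref{thm:fup} and~\ref{thm:flow}]\label{thm:main}
Let $\Lambda\ge2n^{3/2}\eps_2$. The optimal total time for tolerant testing of
free-fermion dissipators under an unknown Hamiltonian is
\[
 \Theta\left(\frac{\eps_2}{\delta^2}
   +\min\left\{\frac{\sqrt n}{\delta},\ \frac{\eps_2}{\delta_*^2}\right\}\right),
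\]
with absolute constants. The upper bound allows any Hamiltonian. The lower
bound holds already for a quadratic Hamiltonian and a single jump operator.
\end{theorem}

The cost is thus independent of $n$ exactly when $\eps_2/\eps_1>\sqrt5/2$.
The hard Hamiltonians are all-to-all, with root-mean-square coupling
$O(\eps_2)$. For smaller $\Lambda\ge\sqrt2\eps_2$, the lower bound holds with
$(\Lambda/\eps_2)^{1/3}$ in place of $\sqrt n$; we do not claim that it is tight
in that range.

The lower bound is a case of a general principle. Suppose that the jump
operators lie in the span of a known list of Pauli strings. Let $\kappa$ be the
largest value of $\|L\|_\infty^2$ over operators $L$ in this span with
normalized Hilbert--Schmidt norm one, and let $\Gamma$ be the jump rate on the
maximally mixed state.

\begin{theorem}[Simulation from jump states, informal version of
Theorem~\ref{thm:sim}]\label{thm:informalsim}
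Fix the span, a time $T>0$, a rate bound $\bar\Gamma$ and $\zeta>0$, and let
$\Lambda$ be sufficiently large in terms of these. Consider any task with
finitely many possible answers about dissipators with $\Gamma\le\bar\Gamma$.
Suppose that a protocol solves it in total time $T$ for every Hamiltonian
allowed by $\Lambda$. Then a measurement on
$\operatorname{Pois}((\kappa+\zeta)T\Gamma)$ copies of the jump state solves
it, with success probability smaller by at most $\zeta$.
\end{theorem}

The preparation of~\cite{BCS} yields $\operatorname{Pois}(T\Gamma)$ copies in
time $T$, and free fermions have $\kappa=2$. For free fermions under a
sufficiently strong unknown Hamiltonian, collecting jump states is therefore
optimal for every such task, up to a factor $2+\zeta$ in time. The statement is
false when the Hamiltonian is known (Section~\ref{sec:tlow}).

For spins, $\kappa$ grows with $n$, and jump states are far from optimal. We say
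that $\cD$ has \emph{degree at most $k$} if its jump operators are linear
combinations of Pauli strings of weight at most $k$. This class contains the
$k$-local dissipators of~\cite{BCS} as well as collective decay.

\begin{theorem}[Collective spin noise, informal version of
Theorems~\ref{thm:cup}, \ref{thm:clow} and~\ref{thm:sup}]\label{thm:informalspin}
Fix $k\ge1$, let $n\ge k$, and consider dissipators of degree at most $k$.
Estimating the jump-state functional to accuracy $\eta\le1/16$ takes
$\Theta_k(n^{k/2}/\eta+\eta^{-2})$ copies. Nevertheless, tolerant testing takes
total time $O_k(\eps_2/\delta^2)$, for any Hamiltonian and any $\Lambda$.
\end{theorem}

The time bound matches the lower bound of~\cite{BCS}. So their time theorem
extends from bounded support to bounded degree, and their copy theorem does not.

\subsection{Technical overview}

\paragraph{The hard instances.}
For one jump operator $\sqrt\Gamma\sum_jc_j\gamma_j$ with $\|c\|_2=1$, the jump
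state is the vector $c$, and $\|\cD\|_F^2=\Gamma^2(5-q)/2$ with
$q=|c^\tp c|^2$. The value $q=1$ describes Majorana noise and $q=0$ describes
pure loss. Their strengths differ by the factor $\sqrt5/2$. If the direction of
$c$ is random, then estimating $q$ to accuracy $\eta$ takes
$\Omega(\sqrt n/\eta)$ copies.

\paragraph{The Hamiltonian as a meter.}
A protocol sees more than jumps. Between jumps, the state is damped by
$A=\sum_aL_a^\dagger L_a$, and this damping can be probed coherently. We view it
as an imaginary shift of the coefficient vector $x$ of the Hamiltonian. We then
draw $x$ at random and pass to the Fourier variable $p$ conjugate to $x$. The
variable $p$ acts as a meter that records time integrals of the Hamiltonian
terms. In this representation, the damping over the whole protocol becomes a
scalar weight depending on $p$, whatever controls were applied.

\paragraph{From the meter to a measurement.}
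The meter moves at bounded speed. Its weight is therefore $e^{-\tau\Gamma}$
times a power series in the Kossakowski matrix with \emph{positive}
coefficients, where $\tau\approx\kappa T$. The jumps contribute positive
coefficients as well. Conservation of probability forces the coefficients of
each order to sum nearly to the identity, so they nearly form a measurement on
copies of the jump state.

\paragraph{Why spins are different.}
A spin operator $A$ of bounded degree can be sampled on random product states.
We hold such a state in place by frequent measurements and count the jumps out
of it. Hypercontractivity bounds the variance independently of $n$.

\subsection{Related work}

\paragraph{Testing and learning Lindbladians.}
The closest work is~\cite{BCS}, from which we take the model, the rate--state
identity and the preparation of jump states. Its time lower bound uses the
dephasing family of~\cite{ACGRY}, simulated by a classical Poisson process.
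Theorem~\ref{thm:informalsim} replaces that classical record by a quantum one.
Size-dependent lower bounds for learning appear in~\cite{LTW}, and local
fermionic Lindbladians are learned in~\cite{MFR}. For two \emph{known}
generators, a difference in the no-jump drift can make the Stein exponent
infinite~\cite{SLPH}. Our random Hamiltonian removes this kind of advantage. It
lies in the span of the products $L_a^\dagger L_b$, which is familiar from noisy
metrology~\cite{DCS,ZZPJ}.

\paragraph{Simulation from samples.}
Wave matrix Lindbladization~\cite{PW} implements a given dissipative evolution
from copies of a vectorized jump operator. Its copy count is quadratic in time
and contains a dimension factor, which is necessary~\cite{Dim}. Sample-to-query
lifting for block encodings also loses a square~\cite{WZ}. We obtain a linear
count because we only simulate an average over Hamiltonians. Reading a random
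oracle in its Fourier basis is the idea behind Zhandry's recording
method~\cite{Zha}.

\paragraph{State functionals.}
Distinguishing real from complex states in dimension $m$ takes
$\Omega(\sqrt m)$ copies~\cite{HBK,Sch,NAB}. We use the harmonic decomposition
employed in~\cite{NAB}, and add a Fisher-information bound to obtain the
dependence on accuracy. Averaging a two-copy observable over all pairs is
standard~\cite{BOW}, as is the use of random product states to turn a local
operator into a low-degree polynomial~\cite{HM}.

\paragraph{Organization.}
Section~\ref{sec:prelim} introduces the two classes of dissipators, and
Section~\ref{sec:framework} gives the testing primitives.
Section~\ref{sec:copies} proves the copy bounds, Section~\ref{sec:sim} the
simulation theorem, and Section~\ref{sec:time} the time bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $d=2^n$ and $\ntr=d^{-1}\Tr$. For matrices, $\|\cdot\|_p$ is the Schatten
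norm. For vectors, $|\cdot|$ and $\|\cdot\|_2$ denote the Euclidean norm. The
normalized Frobenius norm $\|\cD\|_F$ is $d^{-1}$ times the Hilbert--Schmidt
norm of the superoperator $\cD$. We write $(N)_j=N(N-1)\cdots(N-j+1)$. Implicit
constants are absolute unless a subscript indicates otherwise.

\subsection{Lindbladian dynamics}

A \emph{jump family} is a list $F_1,\dots,F_m$ of distinct nonidentity Pauli
strings. For $c\in\C^m$ put $L_c=\sum_jc_jF_j$. The canonical dissipators with
jump operators of this form are
\[
 \cD_C(\rho)=\sum_{j,l}C_{jl}F_j\rho F_l-\tfrac12\{A_C,\rho\},\qquad
 A_C=\sum_{j,l}C_{jl}F_lF_j,
\]
where $C\ge0$ is an $m\times m$ matrix. Note that
$A_{cc^\dagger}=L_c^\dagger L_c$. The jump rate is $\Gamma=\Tr C=\ntr A_C$, and
for $\Gamma>0$ the jump state is $\sigma=C/\Gamma$. This agrees with~\cite{BCS}
once the $j$th basis vector is identified with $(F_j\otimes I)|\Phi\rangle$,
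where $|\Phi\rangle$ is maximally entangled.

\begin{fact}[Rate--state identity, {\cite[Lemma 2.6]{BCS}}]\label{fact:rs}
Define the jump-state functional
$h(\sigma)=\Tr\sigma^2+\frac12(\ntr A_\sigma^2-1)$. Then
\[
 \|\cD_C\|_F^2=\Tr C^2+\tfrac12\Gamma^2+\tfrac12\ntr A_C^2
 =\Gamma^2(1+h(\sigma)).
\]
In particular, $\Gamma\le\|\cD_C\|_F$.
\end{fact}

Two parameters of the family will matter:
\[
 \kappa=\max_{|c|=1}\|L_c\|_\infty^2,\qquad
 \nu=\max_{|c|=1}\ntr\bigl((L_c^\dagger L_c)^2\bigr)\le\kappa.
\]
A Poisson number of jump states, with mean $\tau\Gamma$, is described by the state
\[
 \Sigma(\tau C)=e^{-\tau\Gamma}\bigoplus_{N\ge0}\frac{\tau^N}{N!}C^{\otimes N}.
\]
For every $m\times m$ matrix $Y$,
\begin{equation}\label{eq:gen}
 \Tr\Bigl(\Sigma(\tau C)\bigoplus_NY^{\otimes N}\Bigr)=e^{\tau\Tr C(Y-I)}.
\end{equation}

\subsection{Fermions and collective spins}

The Majorana operators are $\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and
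$\gamma_{2j}=Z_1\cdots Z_{j-1}Y_j$. A \emph{Majorana family} is
$\gamma_1,\dots,\gamma_m$ with $m\le2n$. Together with quadratic Hamiltonians,
these jumps give the usual quasi-free master equations~\cite{Pro}.

\begin{lemma}[Majorana families]\label{lem:maj}
A Majorana family has $\kappa\le2$, and
\begin{equation}\label{eq:fnorm}
 \|\cD_C\|_F^2=\Gamma^2+\tfrac32\Tr C^2-\tfrac12\Tr(CC^\tp).
\end{equation}
\end{lemma}

\begin{proof}
Anticommutation gives $L_c^\dagger L_c+L_cL_c^\dagger=2|c|^2I$, so
$\kappa\le2$. It also gives
\begin{equation}\label{eq:majA}
 A_C=\Gamma I+\sum_{j<l}i(C_{jl}-C_{lj})\cdot i\gamma_j\gamma_l.
\end{equation}
Hence $\ntr A_C^2=\Gamma^2+\frac12\|C-C^\tp\|_2^2
=\Gamma^2+\Tr C^2-\Tr(CC^\tp)$. Now apply Fact~\ref{fact:rs}.
\end{proof}

The \emph{degree-$k$ family} consists of all Pauli strings of weight between
$1$ and $k$. For $n\ge k$ it has $m=\Theta_k(n^k)$ elements. Let
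$\omega_1,\dots,\omega_n$ be independent and uniform in
$\{\pm X,\pm Y,\pm Z\}$, and for real $\theta$ put
\[
 \rho_{\omega,\theta}=\bigotimes_{j=1}^n\frac{I+\theta\omega_j}{2},\qquad
 f_\theta(\omega)=\Tr(A_C\,\rho_{\omega,\theta}).
\]
The operator $\rho_{\omega,\theta}$ is a state when $0\le\theta\le1$.

\begin{lemma}[Product-state moments]\label{lem:prod}
For the degree-$k$ family there are real numbers $\ell_0,\dots,\ell_{2k}$,
depending only on $k$, such that
\[
 f_{\sqrt3}=\sum_{i=0}^{2k}\ell_if_{i/(2k)},\qquad
 \E f_{\sqrt3}^2=\ntr A_C^2,\qquad
 \E f_\theta^4=O_k(\Gamma^4)\quad(0\le\theta\le1).
\]
In particular, $\nu=O_k(1)$.
\end{lemma}

\begin{proof}
The operator $A_C$ is a combination of Pauli strings of weight at most $2k$. For
a string $P$ of weight $w$, the function $\Tr(P\rho_{\omega,\theta})$ is
proportional to $\theta^w$, depends on $w$ coordinates of $\omega$, and has
second moment $(\theta^2/3)^w$. Different strings give orthogonal functions.
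This proves the second identity, and Lagrange interpolation in $\theta$ proves
the first.

A function $f$ of degree at most $r$ in independent uniform six-valued
variables satisfies
$\|f\|_{L^4}\le(\sqrt3\cdot6^{1/4})^r\|f\|_{L^2}\le3^r\|f\|_{L^2}$
\cite[Theorem 10.21]{OD}. Combining this with H\"older's inequality
$\|f\|_{L^2}\le\|f\|_{L^1}^{1/3}\|f\|_{L^4}^{2/3}$ gives
$\|f\|_{L^4}\le27^r\|f\|_{L^1}$. For $0\le\theta\le1$, the function $f_\theta$
is nonnegative with mean $\Gamma$, which proves the moment bound. The three
statements together give $\ntr A_C^2=O_k(\Gamma^2)$.
\end{proof}

\section{Testing framework}\label{sec:framework}

A protocol makes a bounded number of calls to $e^{t\cL}$. Each duration is
chosen classically and may depend on earlier outcomes. Between calls, the
protocol applies arbitrary operations to a finite-dimensional workspace, with no
restriction to Gaussian or parity-preserving operations. It has \emph{total
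time} at most $T$ if the durations sum to at most $T$ on every branch, parallel
calls included. We write outcomes as discrete variables; for continuous
outcomes, the sums in Section~\ref{sec:sim} become integrals.

Our testers use one experiment, which extends the preparation
in~\cite[Section 5.1]{BCS} to arbitrary probes. For a state $\rho$, define
\[
 \lambda(\rho)=\Tr(A_C\rho)-\sum_{j,l}C_{jl}\Tr(F_j\rho)\Tr(F_l\rho).
\]

\begin{lemma}[Poisson probe]\label{lem:probe}
Let $\rho$ be a known state. In total time $\tau$, and with arbitrarily small
error in trace distance, one can sample
$\operatorname{Pois}(\tau\lambda(\rho))$. For $\rho=I/d$, one can prepare
$\Sigma(\tau C)$ in the same sense. Moreover,
$0\le\lambda(\rho)\le\Tr(A_C\rho)$.
\end{lemma}

\begin{proof}
Let $\psi$ be the projector onto a purification of $\rho$, and let
$\Pi=I-\psi$. Prepare $\psi$, evolve the system for time $t=\tau/M$, and measure
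$\{\psi,\Pi\}$. The projector $\Pi$ annihilates the commutator and
anticommutator terms of $\cL(\psi)$. The unnormalized state on outcome $\Pi$ is
therefore
\[
 t\sum_{j,l}C_{jl}\,\Pi F_j\psi F_l\Pi,
\]
up to an error $O(\Lambda^2t^2)$ in trace norm when $\Lambda t\le1$. This
operator is positive with trace $t\lambda(\rho)$, and it equals $tC$ when
$\psi=|\Phi\rangle\langle\Phi|$. Repeat $M$ times and keep the outputs with
outcome $\Pi$. The accumulated error is $O(\Lambda^2\tau^2/M)$. Replacing the
binomial count by a Poisson count costs at most
$(\tau\lambda(\rho))^2/M\le\Lambda^2\tau^2/M$. Both errors vanish as
$M\to\infty$. Finally, $\lambda(\rho)\le\Tr(A_C\rho)$ because $C\ge0$.
\end{proof}

We analyze testers with ideal probes, choosing $M$ so that all probes together
change the error probability by at most $0.01$.

\begin{lemma}[Decision rule]\label{lem:dec}
Let $s\ge0$ and $u=\max\{s,\eps_2\}$. An unbiased estimator of $s^2$ with
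variance at most $u^4\delta^2/(40\eps_2^2)$ distinguishes $s\le\eps_1$ from
$s\ge\eps_2$ with error probability at most $0.1$.
\end{lemma}

\begin{proof}
Compare the estimate with $(\eps_1^2+\eps_2^2)/2$. In both cases, the distance
from $s^2$ to this value is at least
$u^2(\eps_2^2-\eps_1^2)/(2\eps_2^2)\ge u^2\delta/(2\eps_2)$. Apply Chebyshev's
inequality.
\end{proof}

\section{Jump-state functional estimation}\label{sec:copies}

\subsection{Copy upper bound}

Define an operator $W$ on $\C^m\otimes\C^m$ by
$\langle l,l'|W|j,j'\rangle=\ntr(F_lF_jF_{l'}F_{j'})$. It is Hermitian, commutes
with $\SW$, and satisfies $\Tr(W(C\otimes C'))=\ntr(A_CA_{C'})$. For
$O\in\{I,\SW,W\}$, let $O^{(N)}=\sum_{i\ne j}O_{ij}$ act on $N$ copies.

\begin{lemma}[Pair statistics]\label{lem:pair}
Let $(v_2,v_3)=(1,1)$ for $O\in\{I,\SW\}$, and $(v_2,v_3)=(\nu m,\nu^2)$ for
$O=W$.
\begin{enumerate}
\item On $\sigma^{\otimes N}$ with $N\ge2$, the observable $O^{(N)}/(N)_2$ has
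mean $\Tr(O\sigma^{\otimes2})$ and variance at most $4v_3/N+2v_2/(N)_2$.
\item On $\Sigma(\tau C)$, the observable $\bigoplus_NO^{(N)}/\tau^2$ has mean
$\Tr(OC^{\otimes2})$ and variance at most
$4v_3\Gamma^3/\tau+2v_2\Gamma^2/\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $o_1=\Tr(O\sigma^{\otimes2})$, $o_2=\Tr(O^2\sigma^{\otimes2})$ and
$o_3=\Tr(O_{12}O_{13}\sigma^{\otimes3})$. Sorting pairs of pairs by their
overlap, the second moment of $O^{(N)}$ on $\sigma^{\otimes N}$ is
$(N)_4o_1^2+4(N)_3o_3+2(N)_2o_2$. A Poisson variable of mean $\tau\Gamma$ has
$\E(N)_j=(\tau\Gamma)^j$. Both claims therefore follow from $o_2\le v_2$ and
$o_3\le v_3$, which are clear for $I$ and $\SW$.

For unit vectors $c,c'$, the Bessel and Cauchy--Schwarz inequalities give
\[
 |W(c\otimes c')|^2=\sum_{l,l'}\bigl|\ntr(F_lL_cF_{l'}L_{c'})\bigr|^2
 \le\sum_{l'}\ntr\bigl(L_c^\dagger L_c\,F_{l'}L_{c'}L_{c'}^\dagger F_{l'}\bigr)
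 \le\nu m.
\]
Averaging over a spectral decomposition of $\sigma$ gives $o_2\le\nu m$. Next,
$o_3=\Tr(\sigma W_\sigma^2)$, where $W_\sigma=\Tr_2(W(I\otimes\sigma))$. For a
unit vector $c$, the number
$c^\dagger W_\sigma c=\ntr(L_c^\dagger L_cA_\sigma)$ lies in $[0,\nu]$, again by
Cauchy--Schwarz. Thus $o_3\le\nu^2$.
\end{proof}

Applying the first part to $\SW$ and $W$ on separate batches, and using
Lemmas~\ref{lem:maj} and~\ref{lem:prod} to bound $\nu$, gives the following.

\begin{theorem}[Copy upper bound]\label{thm:cup}
Let $0<\eta\le1/16$. One can estimate $h(\sigma)$ to accuracy $\eta$, with
probability at least $2/3$, from $O_k(n^{k/2}/\eta+\eta^{-2})$ copies for the
degree-$k$ family, and from $O(\sqrt n/\eta+\eta^{-2})$ copies for the Majorana
family.
\end{theorem}

\subsection{Copy lower bound}

Let $m\ge3$ and $q\in[0,1]$. Choose a uniformly random orthonormal pair
$v,w\in\R^m$, and set
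\[
 c=\sqrt{\frac{1+\sqrt q}{2}}\;v+i\sqrt{\frac{1-\sqrt q}{2}}\;w.
\]
Then $|c|=1$ and $|c^\tp c|^2=q$. Denote the law of $c$ by $\mu_q$, and put
$\rho_{N,q}=\E_{c\sim\mu_q}(cc^\dagger)^{\otimes N}$.

\begin{lemma}[Indistinguishability]\label{lem:ind}
If $N\le m/8$, then for all $q,q'\in[0,1]$,
\[
 \tfrac12\|\rho_{N,q}-\rho_{N,q'}\|_1\le N\sqrt{2/m}\;\bigl|\sqrt q-\sqrt{q'}\bigr|.
\]
\end{lemma}

\begin{proof}
We use standard facts about spherical harmonics~\cite[Chapter 1]{DX}. Identify
the symmetric subspace with homogeneous polynomials of degree $N$ in
$x\in\R^m$. It is the direct sum, over $0\le K\le N/2$, of the spaces
$(x^\tp x)^K\mathcal H_{N-2K}$, where $\mathcal H_\ell$ consists of the harmonic
polynomials of degree $\ell$. These are inequivalent irreducible
representations of the orthogonal group. Let $\Pi_K$ be their projectors. By
Schur's lemma, $\rho_{N,q}=\sum_Kp_K(q)\,\Pi_K/\Tr\Pi_K$, where
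$p_K(q)=(\bar c^{\otimes N})^\tp\Pi_Kc^{\otimes N}$. It suffices to compare the
distributions $p(q)$ and $p(q')$.

Fix $K$ and put $\ell=N-2K$. For real unit vectors $x,y$, the kernel
$(x^{\otimes N})^\tp\Pi_Ky^{\otimes N}$ is a zonal harmonic. It thus equals
$b_KG_\ell(x^\tp y)$, where $b_K>0$ and $G_\ell$ is the monic Gegenbauer
polynomial of index $m/2-1$. Let $\xi_{K,i}$ be the squares of the positive
zeros of $G_\ell$. By homogeneity, the kernel is
\[
 b_K\,(x^\tp x\;y^\tp y)^K\,(x^\tp y)^{\ell\bmod2}
 \prod_i\bigl((x^\tp y)^2-\xi_{K,i}\;x^\tp x\;y^\tp y\bigr).
\]
This polynomial identity extends to complex vectors. Taking $x=\bar c$ and
$y=c$ gives
\[
 p_K(q)=b_K\,q^K\prod_i(1-\xi_{K,i}\,q).
\]

The zeros of $G_\ell$ are the eigenvalues of the symmetric tridiagonal matrix
with zero diagonal and off-diagonal entries $\sqrt{\beta_j}$, $1\le j<\ell$,
where
\[
 \beta_j=\frac{j(j+m-3)}{(2j+m-2)(2j+m-4)}\le\frac jm.
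\]
Consequently, $\xi_{K,i}\le4N/m\le1/2$ and
$\sum_i\xi_{K,i}=\sum_j\beta_j\le N^2/(2m)$.

Let $0<q<1$ and $K\sim p(q)$. Differentiating $\sum_Kp_K=1$ once gives
$\E K/q=\E\sum_i\xi_{K,i}/(1-\xi_{K,i}q)$. Differentiating twice shows that the
Fisher information is $\mathcal I(q)=-\E(\log p_K)''$. Therefore
\[
 \mathcal I(q)
 =\E\left[\frac K{q^2}+\sum_i\frac{\xi_{K,i}^2}{(1-\xi_{K,i}q)^2}\right]
 =\frac1q\,\E\sum_i\frac{\xi_{K,i}}{(1-\xi_{K,i}q)^2}
 \le\frac{2N^2}{mq}.
\]
Since $\sum_K|p_K'(q)|\le\sqrt{\mathcal I(q)}$, integrating from $q$ to $q'$
proves the lemma.
\end{proof}

\begin{theorem}[Copy lower bound]\label{thm:clow}
Let $n\ge k$ and $0<\eta\le1/16$. Estimating $h(\sigma)$ to accuracy $\eta$,
with probability at least $2/3$, requires $\Omega_k(n^{k/2}/\eta+\eta^{-2})$
copies for the degree-$k$ family, even with a single jump operator.
\end{theorem}

\begin{proof}
The bound $\Omega(\eta^{-2})$ holds already for one jump operator on one
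qubit~\cite[Theorem 4.6]{BCS}. Put $m=\binom nk$. We may thus assume that
$\sqrt m\,\eta$ exceeds a large constant depending on $k$.

Consider $L=\sum_{|S|=k}c_SZ_S$, where $Z_S=\prod_{j\in S}Z_j$ and
$c\sim\mu_q$. Then $\ntr((L^\dagger L)^2)$ is the sum of
$\bar c_{S_1}c_{S_2}\bar c_{S_3}c_{S_4}$ over quadruples with empty symmetric
difference. If two of the four sets coincide, so do the other two, and these
quadruples contribute $2+q-2\sum_S|c_S|^4$. Every quadruple in the sum covers at
most $2k$ sites, so there are $O_k(m^2)$ of them. The law $\mu_q$ is invariant
under sign changes of coordinates. Terms with four distinct sets are therefore
orthogonal unless they involve the same four sets. Since
$\E|c_S|^8=O(m^{-4})$, their sum has second moment $O_k(m^{-2})$. Also
$\E\sum_S|c_S|^4=O(1/m)$. Hence
\[
 \E\bigl|h(cc^\dagger)-(3+q)/2\bigr|=O_k(1/m),
\]
and this deviation is below $\eta/2$ with probability at least $0.99$.

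An estimator thus distinguishes $q=1$ from $q=1-8\eta$ with advantage at least
$0.3$. If it used $N\le\sqrt m/(50\eta)$ copies, then $N\le m/8$, and
Lemma~\ref{lem:ind} would bound its advantage by $8\sqrt2/50<0.3$.
\end{proof}

\section{Simulation from jump states}\label{sec:sim}

\subsection{Random Hamiltonians}

Fix a jump family. Let $B_1,\dots,B_D$ be a basis, orthonormal for $\ntr$, of
the real space $\{A_C-(\Tr C)I:C=C^\dagger\}$. For $z\in\C^D$ put
$B(z)=\sum_rz_rB_r$. Define a linear map $a$ from $m\times m$ matrices to
$\C^D$, and Hermitian $m\times m$ matrices $P(p)$ for $p\in\R^D$, by
\[
 A_X=(\Tr X)I+B(a(X)),\qquad \Tr(XP(p))=p\cdot a(X).
\]
The vector $a(C)$ is real for Hermitian $C$. We consider the generators
\[
 \cL_{x,C}=-i[B(x),\cdot]+\cD_C,\qquad x\in\R^D.
\]

\begin{definition}[Window]
Let $R>0$ and $0<\beta\le1$. An \emph{$(R,\beta)$-window at rate $\bar\Gamma$}
is a real, compactly supported Lipschitz function $g$ on $\R^D$ with
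$\int g^2=1$ such that $\|P(p)\|_\infty\le R$ on the support of $g$, and
\[
 Z(X):=\int g(p)^2e^{-\Tr(XP(p))}\,dp
\]
satisfies $|Z(X)-1|\le\beta$ for all complex matrices $X$ with
$\|X\|_1\le2\bar\Gamma$.
\end{definition}

Windows exist for all parameters, since the support can be taken close to the
origin. Write $\widehat g(z)=(2\pi)^{-D/2}\int g(p)e^{-ip\cdot z}dp$ for
$z\in\C^D$. By Plancherel's theorem,
\[
 \pi_C(x)=\frac{\bigl|\widehat g\bigl(x-\tfrac i2a(C)\bigr)\bigr|^2}{Z(C)}
\]
is a probability density on $\R^D$, and
\begin{equation}\label{eq:second}
 \E_{x\sim\pi_C}|x|^2
 =\frac1{Z(C)}\int\bigl|\nabla\bigl(g(p)\,e^{-p\cdot a(C)/2}\bigr)\bigr|^2dp.
\end{equation}

We need one classical result.

\begin{fact}[Paley--Wiener--Schwartz, {\cite[Theorem 7.3.1]{Hor}}]\label{fact:pw}
Let $\cK\subset\R^D$ be compact and convex. An entire function on $\C^D$ whose
modulus at $x+iy$ is bounded by a constant times
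$\exp(\max_{p\in\cK}p\cdot y)$ is the Fourier--Laplace transform of a
distribution supported in $\cK$.
\end{fact}

\subsection{The simulation theorem}

\begin{theorem}[Simulation from jump states]\label{thm:sim}
Let $g$ be an $(R,\beta)$-window at rate $\bar\Gamma$. Let $T>0$ and
$\tau=\kappa T+R$. For every protocol with total time at most $T$ and finitely
many outputs $o$, there is a POVM $\{M_o\}$ with the following property. For
every $C\ge0$ with $\Tr C\le\bar\Gamma$, the output distribution of the protocol
on $\cL_{x,C}$, averaged over $x\sim\pi_C$, is within total variation distance
$\sqrt{2\beta}$ of $o\mapsto\Tr(M_o\Sigma(\tau C))$.
\end{theorem}

The second moment~\eqref{eq:second} is bounded uniformly over
$\Tr C\le\bar\Gamma$ and does not depend on the protocol. Hence
$\|\cL_{x,C}\|_\diamond\le\Lambda$ with probability close to one when $\Lambda$
is large. Taking $R=\zeta T$ and $\beta$ small gives
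Theorem~\ref{thm:informalsim}.

\begin{proof}
Run parallel calls one after another, and append a call on a spare register so
that the total time is exactly $T$ on every branch. Split every operation into
Kraus operators, start from a pure state, and finish with a complete
measurement. A \emph{transcript} $w$ lists all outcomes and Kraus indices. It
determines the durations, the operators applied between calls, and the output.
Throughout the first three steps, $C\ge0$ is arbitrary.

\paragraph{Step 1: expansion in jumps.}
With $z=x-\frac i2a(C)$, we have
\[
 \cL_{x,C}(\rho)=-iB(z)\rho+i\rho B(z)^\dagger-\Gamma\rho
 +\sum_{j,l}C_{jl}F_j\rho F_l.
\]
Expand every call as a Dyson series in the last term, and place the jump times
on the cumulative time axis $[0,T]$. This gives
\begin{equation}\label{eq:dyson}
 \Pr\nolimits_{x,C}[w]=e^{-\Gamma T}\sum_{N\ge0}\ \int_{0<s_1<\dots<s_N<T}
 v_{w,s}(z)\,C^{\otimes N}\,v_{w,s}(z)^\dagger\,ds.
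\end{equation}
Here $v_{w,s}(z)$ is a row vector indexed by $(j_1,\dots,j_N)$. Its entry is the
amplitude obtained by multiplying, in time order, the operators specified by
$w$, the jumps $F_{j_i}$ at times $s_i$, and propagators $e^{-itB(z)}$ whose
durations $t$ sum to $T$. As a function of $z$, the vector $v_{w,s}$ is entire
and does not involve $C$.

\paragraph{Step 2: Fourier transform in the Hamiltonian.}
Let $\cK_1=\{(\Tr\rho B_r)_{r\le D}:\rho\text{ a state}\}$, a compact convex
set. For real $x,y$ and $t\ge0$, differentiating the squared norm of an evolving
vector gives
\[
 \|e^{-itB(x+iy)}\|_\infty\le e^{t\lambda_{\max}(B(y))}
 =\exp\Bigl(t\max_{p\in\cK_1}p\cdot y\Bigr).
\]
Let $\cK_0$ be the convex hull of the support of $g$. Each entry of
$\widehat g\,v_{w,s}$ satisfies the hypothesis of Fact~\ref{fact:pw} for
$\cK=\cK_0+T\cK_1$, and is square integrable on $\R^D$. Therefore
$\widehat g\,v_{w,s}=\widehat f_{w,s}$ for a row-vector-valued function
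$f_{w,s}\in L^2$ supported in $\cK$. This function does not depend on $C$.

The map $x\mapsto\widehat f_{w,s}(x-\frac i2a(C))$ is the Fourier transform of
$f_{w,s}(p)e^{-p\cdot a(C)/2}$. Multiply~\eqref{eq:dyson} by
$|\widehat g(z)|^2$ and integrate over $x$. The theorems of Tonelli and
Plancherel give
\begin{equation}\label{eq:meter}
 Z(C)\,\E_{x\sim\pi_C}\Pr\nolimits_{x,C}[w]
 =\sum_N\int ds\int_\cK dp\;e^{-\Gamma T-\Tr(CP(p))}\,
 \Tr\bigl(C^{\otimes N}f_{w,s}(p)^\dagger f_{w,s}(p)\bigr).
\end{equation}

\paragraph{Step 3: positive coefficients.}
Let $p_1\in\cK_1$ come from a state $\rho$. For every unit vector $c$,
\[
 1+c^\dagger P(p_1)c=1+p_1\cdot a(cc^\dagger)=\Tr(\rho L_c^\dagger L_c)\le\kappa.
\]
Also $P(p_0)\le RI$ for $p_0\in\cK_0$. Hence $Y(p):=(\tau-T)I-P(p)$ is positive
semidefinite on $\cK$, and
\[
 e^{-\Gamma T-\Tr(CP(p))}=e^{-\tau\Gamma}e^{\Tr(CY(p))}
 =e^{-\tau\Gamma}\sum_{j\ge0}\frac{\Tr\bigl(C^{\otimes j}Y(p)^{\otimes j}\bigr)}{j!}.
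\]
Insert this into~\eqref{eq:meter}, sum over the transcripts with output $o$, and
collect terms by their degree in $C$. All terms are nonnegative. We obtain
operators $E_{o,N}\ge0$ on $(\C^m)^{\otimes N}$, independent of $C$, such that
$E_o=\bigoplus_NE_{o,N}$ satisfies
\begin{equation}\label{eq:Eo}
 Z(C)\,\E_{x\sim\pi_C}\Pr\nolimits_{x,C}[o]=\Tr\bigl(E_o\Sigma(\tau C)\bigr).
\end{equation}
Taking $C=I$ shows that each $E_{o,N}$ is finite. By averaging, we may assume
that $E_{o,N}$ commutes with permutations of the copies.

Define
\[
 S=\int g(p)^2\bigoplus_N\bigl(I-P(p)/\tau\bigr)^{\otimes N}\,dp.
\]
Each block of $S$ is positive definite, because $R<\tau$. By~\eqref{eq:gen},
$\Tr(S\Sigma(\tau C))=Z(C)$. Summing~\eqref{eq:Eo} over $o$ gives the same value
for $\sum_oE_o$, for every $C\ge0$. Rescale $C$ and compare power series. Since
the operators $C^{\otimes N}$ span the permutation-invariant operators, we
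conclude that $\sum_oE_o=S$. Thus $M_o=S^{-1/2}E_oS^{-1/2}$ is a POVM.

\paragraph{Step 4: the normalization error.}
Now let $\Tr C\le\bar\Gamma$ and $\Sigma=\Sigma(\tau C)$. Put
\[
 \alpha_o=\|M_o^{1/2}S^{1/2}\Sigma^{1/2}\|_2=\sqrt{\Tr(E_o\Sigma)},\qquad
 \alpha_o'=\|M_o^{1/2}\Sigma^{1/2}\|_2=\sqrt{\Tr(M_o\Sigma)}.
\]
The unit vectors $\alpha/|\alpha|$ and $\alpha'$ are the square roots of the two
distributions to be compared. Their total variation distance is at most
$(1-\langle\alpha/|\alpha|,\alpha'\rangle^2)^{1/2}$. This is the distance from
$\alpha'$ to the line through $\alpha$, so it is at most $|\alpha-\alpha'|$. The
triangle inequality and $\sum_oM_o=I$ give
\[
 |\alpha-\alpha'|^2\le\Tr\bigl(\Sigma(S^{1/2}-I)^2\bigr)
 \le\Tr\bigl(\Sigma(S-I)^2\bigr).
\]
Write $S^2$ as a double integral and apply~\eqref{eq:gen}. Since
$\|(I-P(p')/\tau)C\|_1\le2\bar\Gamma$ on the support of $g$,
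\[
 \Tr(\Sigma S^2)
 =\int g(p')^2e^{-\Tr(CP(p'))}\,Z\bigl((I-P(p')/\tau)C\bigr)\,dp'
 \le(1+\beta)Z(C).
\]
Therefore
$\Tr(\Sigma(S-I)^2)\le1-(1-\beta)Z(C)\le1-(1-\beta)^2\le2\beta$.
\end{proof}

\subsection{A window for free fermions}

For a Majorana family, \eqref{eq:majA} lets us take $B_{jl}=i\gamma_j\gamma_l$
for $j<l$, so that $B(x)$ is a quadratic Hamiltonian and $D=\binom m2$. Then
$a_{jl}(X)=i(X_{jl}-X_{lj})$, whence $|a(X)|\le\sqrt2\|X\|_2$. The matrix $P(p)$
is antisymmetric, with $P(p)_{lj}=ip_{jl}$ for $j<l$.

\begin{lemma}[Gaussian window]\label{lem:window}
Let $m\ge3$ and $0<\zeta\le1/8$. The Majorana family of size $m$ has a
$(12\zeta\sqrt m/\bar\Gamma,\ 64\zeta^2)$-window at rate $\bar\Gamma$ such that,
whenever $\Tr C\le\bar\Gamma$,
\[
 \E_{\pi_C}|x|^2\le m^2\bar\Gamma^2/\zeta^2,\qquad
 \E_{\pi_C}\|B(x)\|_\infty\le m^{3/2}\bar\Gamma/\zeta.
\]
\end{lemma}

\begin{proof}
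Put $b=\zeta/\bar\Gamma$ and $R=12b\sqrt m$. Let $\varphi$ be the density of
$\mathcal N(0,b^2I_D)$. Let $\chi(p)$ be $2-2\|P(p)\|_\infty/R$, clipped to
$[0,1]$. This function is even and $(1/b)$-Lipschitz. Take
$g=\chi\sqrt\varphi/\|\chi\sqrt\varphi\|_{L^2}$.

Under $\varphi$, the matrix $P(p)$ is distributed as $ib(G-G^\tp)/\sqrt2$, where
$G$ has independent standard Gaussian entries. Since
$\E\|G\|_\infty\le2\sqrt m$ \cite[Theorem 7.3.1]{Ver}, we have
$\E\|P(p)\|_\infty\le R/4$. By Markov's inequality, $\chi=1$ with probability at
least $1/2$. Hence $\|\chi\sqrt\varphi\|_{L^2}^2\ge1/2$ and $g^2\le2\varphi$.

Let $\|X\|_1\le2\bar\Gamma$ and $a=a(X)$, so that $|a|^2\le8\bar\Gamma^2$. As
$g$ is even, $Z(X)=\int g^2\cosh(p\cdot a)$. By convexity,
\[
 |\cosh(p\cdot a)-1|\le\cosh|p\cdot a|-1
 \le\tfrac12\cosh(2p\cdot\operatorname{Re}a)
   +\tfrac12\cosh(2p\cdot\operatorname{Im}a)-1.
\]
Integrating against $2\varphi$ gives
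$|Z(X)-1|\le2(e^{2b^2|a|^2}-1)\le2(e^{16\zeta^2}-1)\le64\zeta^2$.

Now let $a=a(C)$, so that $Z(C)\ge1$ and $b^2|a|^2/2\le\zeta^2$. We have
\[
 \nabla\bigl(\chi\sqrt\varphi\,e^{-p\cdot a/2}\bigr)
 =\sqrt\varphi\,e^{-p\cdot a/2}
  \Bigl(\nabla\chi-\chi\,\frac{p+b^2a}{2b^2}\Bigr),
\]
and $\varphi e^{-p\cdot a}$ is $e^{b^2|a|^2/2}$ times the density of
$\mathcal N(-b^2a,b^2I_D)$. Thus~\eqref{eq:second} is at most
$4e^{\zeta^2}(1+D/4)/b^2\le m^2/b^2$. Finally, in its normal form $B(x)$ is a
sum of at most $m/2$ commuting involutions, with coefficients whose squares sum
to $|x|^2$. Hence $\|B(x)\|_\infty\le\sqrt m\,|x|$.
\end{proof}

\section{Time-optimal tolerant testing}\label{sec:time}

\subsection{Time upper bounds}

In this subsection, $H$ and $\Lambda$ are arbitrary. Put $s=\|\cD_C\|_F$ and
$u=\max\{s,\eps_2\}$, so that $\Gamma\le u$.

\begin{theorem}[Time upper bound for free fermions]\label{thm:fup}
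Free-fermion dissipators on $n$ modes can be tolerantly tested in total time
$O(\eps_2/\delta^2+\sqrt n/\delta)$. If $\delta_*>0$, they can also be tested in
total time $O(\eps_2/\delta_*^2)$.
\end{theorem}

\begin{proof}
Prepare three independent copies of $\Sigma(\tau C)$, and measure the
statistics of Lemma~\ref{lem:pair} for $\SW$, $I$ and $W$. Their means are
$\Tr C^2$, $\Gamma^2$ and $\ntr A_C^2$. By Fact~\ref{fact:rs} and $\nu\le2$,
this gives an unbiased estimator of $s^2$ with variance
\[
 O\left(\frac{\Gamma^3}{\tau}+\frac{n\Gamma^2}{\tau^2}\right)
 \le u^4\cdot O\left(\frac1{\eps_2\tau}+\frac n{\eps_2^2\tau^2}\right).
\]
Lemma~\ref{lem:dec} applies for some $\tau=O(\eps_2/\delta^2+\sqrt n/\delta)$.

For the second bound, put $s_+^2=\Gamma^2+\frac32\Tr C^2$. Since
$0\le\Tr(CC^\tp)\le\Tr C^2\le\Gamma^2$, equation~\eqref{eq:fnorm} gives
$s\le s_+\le\frac{\sqrt5}{2}s$. It thus suffices to distinguish
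$s_+\le\frac{\sqrt5}2\eps_1$ from $s_+\ge\eps_2$. Estimating $s_+^2$ does not
involve $W$, so the variance is $O(\Gamma^3/\tau+\Gamma^2/\tau^2)$. Apply
Lemma~\ref{lem:dec} to $s_+$ with gap $\delta_*$.
\end{proof}

\begin{theorem}[Time upper bound for collective spins]\label{thm:sup}
Dissipators of degree at most $k$ can be tolerantly tested in total time
$O_k(\eps_2/\delta^2)$.
\end{theorem}

\begin{proof}
For a state $\rho$ and $t\in[0,1]$, put $\rho^{(t)}=t\rho+(1-t)I/d$. As the
$F_j$ are traceless,
\[
 \lambda(\rho^{(t)})=t\Tr(A_C\rho)+(1-t)\Gamma
 -t^2\sum_{j,l}C_{jl}\Tr(F_j\rho)\Tr(F_l\rho).
\]
It follows that
$\Tr(A_C\rho)=4\lambda(\rho^{(1/2)})-\lambda(\rho^{(1)})-2\lambda(\rho^{(0)})$.

In one round, draw $\omega$ as in Lemma~\ref{lem:prod}. For $0\le i\le2k$ and
$t\in\{0,\frac12,1\}$, probe the state $\rho_{\omega,i/(2k)}^{(t)}$ for time
$1/\eps_2$, obtaining a count $N_{i,t}$. Put
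\[
 V=\eps_2\sum_{i=0}^{2k}\ell_i\,(4N_{i,1/2}-N_{i,1}-2N_{i,0}).
\]
Then $\E[V\mid\omega]=f_{\sqrt3}(\omega)$. Given $\omega$, the count $N_{i,t}$
is Poisson with mean at most $(f_{i/(2k)}(\omega)+\Gamma)/\eps_2$. A Poisson
variable of mean $\mu$ has fourth moment $O((1+\mu)^4)$, so
Lemma~\ref{lem:prod} gives $\E V^4=O_k(u^4)$. Repeat the probes with the same
$\omega$ to obtain $V'$. Then
\[
 \E[VV']=\ntr A_C^2,\qquad \E[(VV')^2]\le\E V^4=O_k(u^4).
\]

Average $VV'$ over $J$ independent rounds. Estimate $\Tr C^2$ and $\Gamma^2$ by
Lemma~\ref{lem:pair} with $\tau=J/\eps_2$. By Fact~\ref{fact:rs}, we obtain an
unbiased estimator of $s^2$ with variance $O_k(u^4/J)$ in total time
$O_k(J/\eps_2)$. Lemma~\ref{lem:dec} applies for some
$J=O_k(\eps_2^2/\delta^2)$.
\end{proof}

\subsection{Time lower bound}\label{sec:tlow}

\begin{theorem}[Time lower bound for free fermions]\label{thm:flow}
Let $0\le\eps_1<\eps_2\le\Lambda/\sqrt2$. Consider a tester that succeeds with
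probability at least $2/3$ on every $n$-mode generator that satisfies the
promise, has $\|\cL\|_\diamond\le\Lambda$, and has a quadratic Hamiltonian and
one jump operator linear in the Majorana operators. Its total time is
\[
 \Omega\left(\frac{\eps_2}{\delta^2}+\min\left\{\frac{\sqrt n}{\delta},\
 \frac{(\Lambda/\eps_2)^{1/3}}{\delta},\ \frac{\eps_2}{\delta_*^2}\right\}\right).
\]
\end{theorem}

\begin{proof}
The bound $\Omega(\eps_2/\delta^2)$ is proved in~\cite[Theorem 5.2]{BCS} for
$H=0$ and the jump operator $\sqrt\Gamma Z_1$. A Hadamard gate maps this operator
to $\sqrt\Gamma\gamma_1$, so the bound applies here.

Set $\zeta=10^{-4}$, $K_0=2/\zeta^2+4$, and
\[
 U=\min\left\{\frac{\sqrt n}{\delta},\
 \frac{(\Lambda/(K_0\eps_2))^{1/3}}{\delta},\ \frac{\eps_2}{\delta_*^2}\right\}.
\]
We may assume $U>2\eps_2/\delta^2$, since otherwise the first bound suffices.
Then $m=\lfloor(U\delta)^2\rfloor$ satisfies
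\begin{equation}\label{eq:m}
 4\le m\le n,\qquad \frac{\eps_2}{\delta}\le\sqrt m,\qquad
 \frac U2\le\frac{\sqrt m}{\delta}\le\frac{\eps_2}{\delta_*^2},\qquad
 K_0m^{3/2}\eps_2\le\Lambda.
\end{equation}
Suppose that the tester has total time at most $T=\zeta\sqrt m/\delta$. We
derive a contradiction.

\paragraph{The two ensembles.}
Use the Majorana family $\gamma_1,\dots,\gamma_m$. For $i\in\{0,1\}$, take
$C=\Gamma_icc^\dagger$ with $c\sim\mu_{q_i}$, where
\[
 (\Gamma_0,q_0)=\Bigl(\frac{\eps_1}{\sqrt2},\,1\Bigr),\qquad
 (\Gamma_1,q_1)=
 \begin{cases}
  \bigl(\Gamma_0,\ 5-4\eps_2^2/\eps_1^2\bigr)&\text{if }\delta_*=0,\\[2pt]
  \bigl(\sqrt{2/5}\,\eps_2,\ 0\bigr)&\text{if }\delta_*>0.
 \end{cases}
\]
By~\eqref{eq:fnorm}, $\|\cD_C\|_F^2=\Gamma_i^2(5-q_i)/2$, which is $\eps_1^2$
for $i=0$ and $\eps_2^2$ for $i=1$. In both cases,
\begin{equation}\label{eq:gaps}
 1-\sqrt{q_1}\le\frac{10\delta}{\eps_2},\qquad
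 \bigl(\sqrt{\Gamma_1}-\sqrt{\Gamma_0}\bigr)^2\le\frac{\delta_*^2}{\eps_2}.
\end{equation}
Indeed, if $\delta_*=0$, then $r=\eps_2/\eps_1\le\sqrt5/2$ and
$1-q_1=4r(1+r)\delta/\eps_2\le10\delta/\eps_2$. If $\delta_*>0$, then
$\delta/\eps_2\ge1-2/\sqrt5>1/10$ and
$\Gamma_1-\Gamma_0=\sqrt{2/5}\,\delta_*$.

Given $C$, draw $x\sim\pi_C$ using the window of Lemma~\ref{lem:window} with
$\bar\Gamma=\eps_2$. We have
$\|\cL_{x,C}\|_\diamond\le2\|B(x)\|_\infty+4\Gamma_i$. By Markov's inequality
and~\eqref{eq:m}, this is at most $\Lambda$ with probability at least
$1-\zeta$. The acceptance probabilities of the tester on the two ensembles
therefore differ by at least $1/3-2\zeta$.

\paragraph{Reduction to copies.}
Apply Theorem~\ref{thm:sim}, with
$\tau\le2T+12\zeta\sqrt m/\eps_2\le14\zeta\sqrt m/\delta$. It replaces the tester
by a single measurement, at a cost $\sqrt{128}\,\zeta\le12\zeta$ on each
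ensemble. After averaging over $c$, the measured state consists of a count
$N\sim\operatorname{Pois}(\tau\Gamma_i)$ together with $\rho_{N,q_i}$.

The two Poisson laws have Hellinger affinity
$\exp(-\tau(\sqrt{\Gamma_1}-\sqrt{\Gamma_0})^2/2)$. By~\eqref{eq:m}
and~\eqref{eq:gaps}, their total variation distance is at most
\[
 \sqrt\tau\,\bigl|\sqrt{\Gamma_1}-\sqrt{\Gamma_0}\bigr|\le\sqrt{14\zeta}.
\]
At this cost, we may take $N\sim\operatorname{Pois}(\tau\Gamma_0)$ in both
ensembles. Then $\E N\le14\zeta\sqrt m\,\eps_2/\delta\le14\zeta m$. By
Lemma~\ref{lem:ind}, Markov's inequality and~\eqref{eq:gaps}, the remaining
trace distance is at most
\[
 \Pr[N>m/8]+\E N\cdot\sqrt{2/m}\,(1-\sqrt{q_1})
 \le112\zeta+140\sqrt2\,\zeta\le310\zeta.
\]
Altogether, $1/3\le\sqrt{14\zeta}+336\zeta<0.08$, a contradiction. Hence the
total time exceeds $\zeta\sqrt m/\delta\ge\zeta U/2$.
\end{proof}

When $\Lambda\ge2n^{3/2}\eps_2$, Theorems~\ref{thm:fup} and~\ref{thm:flow}
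match, which proves Theorem~\ref{thm:main}.

\paragraph{The unknown Hamiltonian is necessary.}
The hard dissipators are easy to tell apart when $H=0$. The operators $L_v$ and
$L_w$ are anticommuting involutions, so the dynamics are unitarily equivalent to
those of a single qubit. Its transfer matrix has eigenvalues $1$,
$e^{-2\Gamma t}$ and $e^{-(1\pm\sqrt q)\Gamma t}$. A maximally entangled probe
therefore survives for time $t$ with probability
\[
 \tfrac14\bigl(1+e^{-2\Gamma t}+2e^{-\Gamma t}\cosh(\Gamma t\sqrt q)\bigr).
\]
Taking $t=1/\Gamma$ distinguishes $q=1$ from $q=0$ in total time $O(1/\Gamma)$,
whereas Lemma~\ref{lem:ind} shows that $\Omega(\sqrt m)$ jump states are needed.
So Theorem~\ref{thm:sim} fails without the average over Hamiltonians.

\end{document}
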